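# An elementary proof of the limit theorem for weighted bootstrapped kernel deconvolution density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Sharadqah, Mojirsheibani and Pouliot obtained a Gumbel limit for the normalized maximal deviation of a weighted bootstrap kernel deconvolution density estimator. Their theorem concerns ordinary smooth errors and iid weights with a moment generating function near the origin, under the kernel, density and bandwidth conditions of Bissantz et al. (2007). We give a short proof under the same assumptions, without strong approximation. One Lindeberg replacement, based on three terms of the geometric series, compares the bootstrap process directly with a fixed stationary Gaussian process. The studentized case is then a corollary. The same comparison leads to a derivation of the classical Gumbel law for the Gaussian process, so no extreme value theorem has to be taken on trust.

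Keywords: Kernel, deconvolution, weighted bootstrap, Lindeberg's method, Gumbel limit.

Mathematics Subject Classification: 62G07, 62G09, 60G70

## 1 Introduction

Suppose that a random variable $Z$ with density $f$ is observed only through $X=Z+\epsilon$, where $\epsilon$ is independent of $Z$ and has a known density $\psi$. Write $g=f*\psi$ for the density of $X$, and $\phi_w(u)=\int w(x)e^{iux}dx$ for the Fourier transform of a function $w$. Let $f$ have $p\ge0$ derivatives, and let $0\le\ell\le p$. Given iid copies $X_1,\dots,X_n$ of $X$, a kernel $K$ and a bandwidth $h=h_n\to0$, one estimates $f^{(\ell)}$ by

$$f_n^{(\ell)}(t)=\frac1{nh^{\ell+1}}\sum_{i=1}^nL_n^{(\ell)}\Big(\frac{t-X_i}h\Big),\qquad L_n^{(\ell)}(x)=\frac1{2\pi}\int_{\mathbb R}(-iu)^\ell e^{-iux}\frac{\phi_K(u)}{\phi_\psi(u/h)}\,du. \tag{1}$$

Such estimators go back to Carroll and Hall (1988) and Stefanski and Carroll (1990). For *ordinary smooth* errors, whose characteristic function decays polynomially, Bissantz et al. (2007) found the limit law of the maximal deviation, extending Bickel and Rosenblatt (1973). Al-Sharadqah et al. (2020) showed that the weighted bootstrap version has the same limit. Their result is Theorem 1 below.

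The published proof rests on three substantial results. The first is the Hungarian-type approximation of the weighted empirical process by Brownian bridges, due to Horváth et al. (2000). The second is the limit theorem of Bissantz et al. (2007) for a sequence of nonstationary Gaussian processes. The third, needed for the studentized statistic, is the theorem of Bickel and Rosenblatt (1973).

Another approach to such problems is the Gaussian approximation of suprema by Chernozhukov et al. (2013, 2014), which Kato and Sasaki (2018) applied to deconvolution with Gaussian weights. It uses Stein's method, maximal inequalities and anti-concentration. It ends at a Gaussian process depending on $n$, whose limit law must still be found.

Our proof needs none of these results. It has three parts.

(i) An inequality with a half-page proof (Lemma 1) compares the maxima of two sums of independent vectors. It involves only covariances and moments of single coordinates, and the covariances need not agree exactly. We can therefore pass from the bootstrap process to a stationary Gaussian process in one step.

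(ii) The Gumbel law for that process (Lemma 2) is classical. The Appendix derives it from Lemma 1 for completeness.

(iii) The centering of the weights and the estimation of $g$ are both handled by one integration by parts, as in Nadaraya (1965).

The method of Lemma 1 is that of Lindeberg (1922); see Chatterjee (2006) and Deng and Zhang (2020) for modern versions. Its simplest form for maxima (Chernozhukov et al. (2013; Lemma 2.3)) involves the third moment of the largest coordinate. Here that would require $nh^3\to\infty$, which the hypotheses do not imply. Theorem 2.1 of the same paper uses coordinatewise moments instead, at the price of interpolation, truncation and stability estimates for derivatives. We take the logistic test function from Chernozhukov et al. (2026), who credit it to McFadden (1989), and expand it algebraically instead of differentiating it. We have not seen this shortcut elsewhere. The resulting inequality is much cruder than the best known ones, but it suffices.

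## 2 Main results

### 2.1 Preliminaries

We keep the notation and the hypotheses of Al-Sharadqah et al. (2020).

**Assumption A0.** There are $\beta\ge0$ and $C_0\in\mathbb C\setminus\{0\}$ with $u^\beta\phi_\psi(u)\to C_0$ as $u\to\infty$.

The limiting form of $h^\beta L_n^{(\ell)}$ is then

$$L^{(\ell)}(x)=\frac1{2\pi C_0}\int_0^\infty(-iu)^\ell e^{-iux}u^\beta\phi_K(u)\,du+\frac1{2\pi\overline C_0}\int_{-\infty}^0(-iu)^\ell e^{-iux}|u|^\beta\phi_K(u)\,du. \tag{2}$$

The functions in (1) and (2) are real, and their derivatives are obtained by raising $\ell$.

**Assumption A1.** The transform $\phi_K$ is even, has three derivatives and vanishes outside $[-1,1]$. Also $|\phi_K|\le1$, with equality on a neighborhood of zero.

**Assumption A2.** For some $\gamma>0$,

(a) $\int_{|x|>e}|h^\beta L_n^{(\ell+1)}(x)|\,|x|^{3/2}(\log\log|x|)^{1/2}dx=O(1)$,

(b) $\int_{|x|>e}|h^\beta L_n^{(\ell+1)}(x)-L^{(\ell+1)}(x)|\,|x|^{1/2}(\log\log|x|)^{1/2}dx=O(h^{\gamma+1/2})$.

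**Assumption A3.**

(a) On $[0,1]$, $g$ lies between two positive constants, and the derivative of $g^{1/2}$ is bounded.

(b) $\int|\phi_f(u)|\,|u|^{r-1}du<\infty$ for some $r>p+1$.

The normalizing constants are

$$C_{1,\ell}=\frac{\int|u|^{2(\beta+\ell)}\phi_K^2(u)\,du}{2\pi|C_0|^2},\qquad C_{2,\ell}=\frac{\int|u|^{2(\beta+\ell+1)}\phi_K^2(u)\,du}{\int|u|^{2(\beta+\ell)}\phi_K^2(u)\,du}, \tag{3}$$

$$a_n=\sqrt{2\log(1/h)},\qquad d_{n,\ell}=a_n+a_n^{-1}\log\{C_{2,\ell}^{1/2}/(2\pi)\}. \tag{4}$$

We write $\Lambda(z)=\exp(-2e^{-z})$. An estimator $\widehat g_n$ of $g$ will be required to satisfy

$$\sup_{0\le t\le1}|\widehat g_n(t)-g(t)|=o_p\big(1/\log(1/h)\big). \tag{5}$$

### 2.2 The weighted bootstrap

**Assumption A4.** The weights $\xi_1,\dots,\xi_n$ are iid and independent of the sample. They have mean $\mu$, unit variance, and a moment generating function that is finite near zero.

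**Assumption (H).** The kernel $\mathcal H$ is a symmetric probability density that is absolutely continuous on an interval $[-A,A]$ and zero outside it. Moreover, $\int_{|x|>e}|x|^{3/2}(\log\log|x|)^{1/2}|\mathcal H'(x)|dx<\infty$.

With $\bar\xi$ the average of the weights and $\lambda_n$ a second bandwidth, put

$$f_{nn}^{(\ell)}(t)=\sum_{i=1}^n\frac{1+\xi_i-\bar\xi}{nh^{\ell+1}}L_n^{(\ell)}\Big(\frac{t-X_i}h\Big),\qquad \widehat g_{nn}(t)=\sum_{i=1}^n\frac{1+\xi_i-\bar\xi}{n\lambda_n}\mathcal H\Big(\frac{t-X_i}{\lambda_n}\Big). \tag{6}$$

The two bootstrap statistics are

$$\widetilde\Gamma_{nn}(t,\ell)=\frac{n^{1/2}h^{\beta+\ell+1/2}}{\sqrt{\widehat g_n(t)}}\big(f_{nn}^{(\ell)}(t)-f_n^{(\ell)}(t)\big) \tag{7}$$

and $\widehat\Gamma_{nn}(t,\ell)$, which is (7) with $\widehat g_{nn}$ in place of $\widehat g_n$. They may be defined arbitrarily when the density estimate fails to be positive on $[0,1]$, an event whose probability will tend to zero.

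**Theorem 1** *[Al-Sharadqah et al. (2020; Theorem 2).] Fix $\ell\in\{0,\dots,p\}$. Let A0–A4 hold, and let $h\to0$ with $nh^{2(\beta+r)-1}\log(1/h)\to0$ and $nh^{2(\beta+\ell)+1}/\log(1/h)\to\infty$.*

(i) *For every $\widehat g_n$ with property (5) and every real $z$,*

$$P\Big\{a_n\Big(C_{1,\ell}^{-1/2}\sup_{0\le t\le1}|\widetilde\Gamma_{nn}(t,\ell)|-d_{n,\ell}\Big)\le z\Big\}\to\Lambda(z). \tag{8}$$

(ii) *Let (H) hold, let $\lambda_n=n^{-\delta}$ with $\frac15<\delta<\frac12$, and let $\log(1/h)\sqrt{\log n/(n\lambda_n)}\to0$. Then (8) holds with $\widehat\Gamma_{nn}$ in place of $\widetilde\Gamma_{nn}$.*

**Remark 1** Our proof of part (i) allows $\widehat g_n$ to depend on the weights. Of the hypotheses added in part (ii), we use only that $0<\delta<\frac12$ and that $\mathcal H$ has compact support, bounded variation and integral one.

## 3 Proofs

We begin with the comparison inequality.

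**Lemma 1** *Let $U$ and $V$ be random vectors in $\mathbb R^N$ with mean zero. Let $S$ and $S'$ be sums of $n$ independent copies of $U$ and of $V$, respectively. Suppose that*

$$\tau=\max_jE\big(|U_j|^3e^{3|U_j|}\big)+\max_jE\big(|V_j|^3e^{3|V_j|}\big)<\infty,$$

*and put $\Delta=\max_{j,m}|EU_jU_m-EV_jV_m|$. Then, for every real $y$,*

$$P\{\max_jS_j\le y\}\le P\{\max_jS_j'\le y+4\log N\}+2/N+3n(\Delta+\tau).$$

PROOF. Let $\Psi(x)=(1+\sum_je^{x_j})^{-1}$, so that $0<\Psi<1$. Fix $x\in\mathbb R^N$ and put

$$\pi_j=e^{x_j}\Psi(x),\qquad R_j=e^{U_j}-1,\qquad D=\sum_j\pi_jR_j.$$

Then $\sum_j\pi_j<1$ and $\Psi(x+U)=\Psi(x)/(1+D)$. Hence we have the exact identity

$$\Psi(x+U)=\Psi(x)(1-D+D^2)-\Psi(x+U)D^3. \tag{9}$$

Write $w_j=|U_j|e^{|U_j|}$ and $\tau_U=\max_jEw_j^3$. The exponential series gives

$$|R_j|\le w_j,\qquad |R_j-U_j|\le w_j^2/2,\qquad |R_j-U_j-U_j^2/2|\le w_j^3/6.$$

By $EU_j=0$, Hölder's inequality and convexity, respectively,

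$$|ER_j-\tfrac12EU_j^2|\le\tau_U/6,\qquad |ER_jR_m-EU_jU_m|\le\tau_U,\qquad E|D|^3\le\tau_U.$$

Thus (9) shows that $E\Psi(x+U)$ is within $3\tau_U$ of

$$\Psi(x)\Big(1-\tfrac12\sum_j\pi_jEU_j^2+\sum_{j,m}\pi_j\pi_mEU_jU_m\Big).$$

The same argument applies to $V$, so $|E\Psi(x+U)-E\Psi(x+V)|\le3(\Delta+\tau)$ for every $x$. Replace the summands of $S$ by those of $S'$ one at a time, conditioning each time on the others. This yields

$$|E\Psi(x+S)-E\Psi(x+S')|\le3n(\Delta+\tau).$$

Finally, take every coordinate of $x$ equal to $-y-2\log N$. Then, for all $s\in\mathbb R^N$,

$$I\{\max_js_j\le y\}-N^{-1}\le\Psi(x+s)\le I\{\max_js_j\le y+4\log N\}+N^{-2},$$

and the lemma follows. □

PROOF OF THEOREM 1. Part (i).

Throughout, $n$ is large, $C$ denotes constants free of $n$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Bounds involving $s$ and $t$ are uniform over $[0,1]$. Put $\eta_i=\xi_i-\mu$, $k_n=h^\beta L_n^{(\ell)}$ and $k=L^{(\ell)}$.

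*Step 1: consequences of the assumptions.* Since $\psi$ is a density, the Riemann–Lebesgue lemma forces $\beta>0$ in A0. The two bandwidth conditions therefore give, for some $\varepsilon>0$,

$$n^{-1+\varepsilon}\le h\le n^{-\varepsilon}. \tag{10}$$

Since $|\phi_g|\le|\phi_f|$, Fourier inversion and A3(b) give, with $\theta=\min(1,r-1)>0$,

$$g(x)\le C,\qquad |g(x)-g(y)|\le C|x-y|^\theta\qquad(x,y\in\mathbb R). \tag{11}$$

Assumptions A1 and A2 give (see the Appendix)

$$\|k_n-k\|\le Ch^{1/2},\qquad |k_n(x)|+|k(x)|\le\frac C{(1+|x|)^{3/2}},\qquad \sup|k_n'|+\int|k_n'|\le C. \tag{12}$$

*Step 2: the main term.* Define

$$Y_i(t)=\frac{\eta_i\,k_n((t-X_i)/h)}{\sqrt{C_{1,\ell}\,nh\,g(t)}},\qquad W_n(t)=\sum_{i=1}^nY_i(t).$$

We claim that

$$a_n\Big(\sup_{0\le t\le1}|W_n(t)|-d_{n,\ell}\Big)\to_d\Lambda. \tag{13}$$

Let $\zeta$ be a centered stationary Gaussian process with covariance $\varrho(v)=C_{1,\ell}^{-1}\int k(x+v)k(x)\,dx$. Its spectral density is proportional to $|u|^{2(\beta+\ell)}\phi_K^2(u)$. This has compact support, so we may take $\zeta$ to have smooth paths. Plancherel's theorem gives $\varrho(0)=1$ and $\varrho''(0)=-C_{2,\ell}$, and (12) gives $\varrho(v)=O(|v|^{-3/2})$.

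The following result goes back to Cramér (1965); see Leadbetter et al. (1983; Chs. 8 and 11). A proof is included in the Appendix.

**Lemma 2** *Let $\zeta$ be a centered stationary Gaussian process with $C^2$ paths. Suppose that its covariance satisfies $\varrho(0)=1$, $\varrho''(0)=-\omega^2<0$ with $\omega>0$, and $\varrho(v)=O(|v|^{-3/2})$ as $|v|\to\infty$. Then, as $T\to\infty$,*

$$\sqrt{2\log T}\Big(\sup_{[0,T]}|\zeta|-\sqrt{2\log T}\Big)-\log\frac\omega{2\pi}\to_d\Lambda.$$

With $T=1/h$, this is (13) for $\zeta(t/h)$ in place of $W_n(t)$. It remains to compare the two suprema.

First consider the covariances. Put $A_t(v)=k_n(t/h-v)\sqrt{g(hv)/g(t)}$ and $B_t(v)=k(t/h-v)$. Then

$$nEY_1(s)Y_1(t)=C_{1,\ell}^{-1}\int A_sA_t,\qquad \varrho\big((s-t)/h\big)=C_{1,\ell}^{-1}\int B_sB_t.$$

By (11), (12) and the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$,

$$\|A_t-B_t\|\le\|k_n-k\|+C\Big(\int k_n^2(x)\,|hx|^\theta dx\Big)^{1/2}\le Ch^{\theta/2}.$$

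The Cauchy–Schwarz inequality now gives

$$\big|nEY_1(s)Y_1(t)-\varrho\big((s-t)/h\big)\big|\le Ch^{\theta/2}. \tag{14}$$

Next let $t_j=j/n^3$, $0\le j\le n^3$, and put $M_n=\max_j|W_n(t_j)|$ and $M_n'=\max_j|\zeta(t_j/h)|$. By A3(a), (10) and (12),

$$|W_n'(t)|\le Cn^{-1/2}h^{-3/2}\sum_i|\eta_i|=O_p(n^2).$$

Also $\sup_{[0,T]}|\zeta'|\le|\zeta'(0)|+\int_0^T|\zeta''|=O_p(T)$, so the derivative of $\zeta(t/h)$ is $O_p(n^2)$ as well. Hence $M_n$ and $M_n'$ differ from the corresponding suprema by $O_p(1/n)$.

Now put $\kappa=\log^2n$ and apply Lemma 1 with $N=2(n^3+1)$ to

$$U=\big(\pm\kappa Y_1(t_j)\big)_j,\qquad V=\big(\pm\kappa n^{-1/2}\zeta(t_j/h)\big)_j,$$

where both signs are listed. The maxima of the two sums are distributed as $\kappa M_n$ and $\kappa M_n'$. By (10) and (14), $n\Delta\le C\kappa^2h^{\theta/2}\to0$.

To bound $\tau$, note that $E|k_n((t-X_1)/h)|^3\le Ch$. Each coordinate of $U$ is at most $C\kappa(nh)^{-1/2}|\eta_1|$ in absolute value, and $\kappa(nh)^{-1/2}\to0$. By A4, $E|\eta_1|^3e^{c|\eta_1|}<\infty$ for small $c>0$. Since $\eta_1$ and $X_1$ are independent,

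$$n\tau\le Cn\kappa^3(nh)^{-3/2}h+Cn\kappa^3n^{-3/2}\le C\kappa^3(nh)^{-1/2}\to0.$$

Lemma 1, used in both directions, therefore gives

$$P\{M_n'\le y-\varepsilon_n\}-o(1)\le P\{M_n\le y\}\le P\{M_n'\le y+\varepsilon_n\}+o(1)$$

uniformly in $y$, where $\varepsilon_n=4\kappa^{-1}\log N=O(1/\log n)$. Since $a_n\varepsilon_n\to0$ and $\Lambda$ is continuous, (13) follows.

*Step 3: centering and normalization.* Put

$$Q_n=\sup_x\Big|\frac1n\sum_iI\{X_i\le x\}-P\{X\le x\}\Big|+\sup_x\Big|\frac1n\sum_i\eta_iI\{X_i\le x\}\Big|.$$

The first term is the Kolmogorov–Smirnov statistic, which is $O_p(n^{-1/2})$. Sorting the sample leaves the $\eta_i$ iid, so the second term is $O_p(n^{-1/2})$ by Kolmogorov's maximal inequality. If $\chi$ vanishes at infinity and has total variation $\mathrm{TV}(\chi)$, integration by parts gives

$$\Big|\frac1n\sum_i\chi(X_i)-E\chi(X)\Big|+\Big|\frac1n\sum_i\eta_i\chi(X_i)\Big|\le\mathrm{TV}(\chi)\,Q_n. \tag{15}$$

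Let $\Gamma(t)$ be (7) with $g$ in place of $\widehat g_n$. Since $\xi_i-\bar\xi=\eta_i-\bar\eta$,

$$W_n(t)-C_{1,\ell}^{-1/2}\Gamma(t)=\frac{\sqrt n\,\bar\eta}{\sqrt{C_{1,\ell}\,h\,g(t)}}\cdot\frac1n\sum_ik_n\Big(\frac{t-X_i}h\Big).$$

By (11), (12) and (15), the last average is $O_p(h+n^{-1/2})$. The whole expression is therefore $O_p(h^{1/2}+(nh)^{-1/2})=o_p(1/a_n)$. So (8) holds for $\Gamma$, and in particular $\sup_t|\Gamma(t)|=O_p(a_n)$.

Finally, (5) and A3(a) give $\sqrt{g(t)/\widehat g_n(t)}=1+o_p(a_n^{-2})$. Hence $\widetilde\Gamma_{nn}(t,\ell)-\Gamma(t)=o_p(1/a_n)$, which proves (8). Nothing about $\widehat g_n$ was used except (5).

Part (ii).

By the last observation, it is enough to verify (5) for $\widehat g_{nn}$. With $\chi_t(x)=\mathcal H((t-x)/\lambda_n)/\lambda_n$,

$$\widehat g_{nn}(t)=(1-\bar\eta)\frac1n\sum_i\chi_t(X_i)+\frac1n\sum_i\eta_i\chi_t(X_i).$$

Here $\mathrm{TV}(\chi_t)\le C/\lambda_n$ by (H), and $E\chi_t(X)=g(t)+O(\lambda_n^\theta)$ by (11). Thus (15) gives

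$$\sup_{0\le t\le1}|\widehat g_{nn}(t)-g(t)|=O_p\big(n^{-\delta\theta}+n^{\delta-1/2}\big).$$

Both exponents are negative and $\log(1/h)\le\log n$, so (5) holds. □

**Remark 2** The same proof gives convergence conditionally on the sample, provided that $\widehat g_n$ in part (i) is a function of the sample alone. We use a device of Hoeffding (1952).

Take two independent sets of weights and list the coordinates of both resulting processes in $U$. The cross-covariances vanish, so we build $V$ from two independent copies of $\zeta$. The bounds on $\Delta$ and $\tau$ are unchanged. Hence the probability that both normalized statistics are at most $z$ tends to $\Lambda(z)^2$.

The conditional probability of the event in (8), given the sample, therefore has mean tending to $\Lambda(z)$ and second moment tending to $\Lambda(z)^2$. So it converges to $\Lambda(z)$ in probability. The same holds in part (ii).

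## Appendix

DERIVATION OF (12):

Assumption A2 says nothing about small $|x|$. We recover that range from the compact support of $\phi_K$.

Let $\mathcal B$ be the closed subspace of $L^2(\mathbb R)$ consisting of functions whose Fourier transform vanishes outside $[-1,1]$. Every $F\in\mathcal B$ is entire, and the Cauchy–Schwarz inequality gives $\sup|F|\le\|F\|$ and $\sup|F'|\le\|F\|$. We use the following familiar uncertainty principle (cf. Landau and Pollak (1961)):

$$\|F\|\le C\,\|F\,I\{|x|>16\}\|,\qquad F\in\mathcal B. \tag{16}$$

If it failed, there would be unit vectors $F_j\in\mathcal B$ whose norms on $\{|x|>16\}$ tend to zero. A subsequence converges weakly, hence pointwise and boundedly, to some $F\in\mathcal B$. This $F$ has norm one on $[-16,16]$ and vanishes outside it, which is impossible for an entire function.

Now $k_n$ and $k$ are transforms of integrable functions supported in $[-1,1]$, so they are bounded and vanish at infinity. Also $\log\log|x|>1$ for $|x|>16$. Write $F=k_n-k$ as the integral of $F'$ from the nearer infinity. Minkowski's inequality and A2(b) give

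$$\|F\,I\{|x|>16\}\|\le\int_{|y|>16}|y|^{1/2}|F'(y)|\,dy\le Ch^{1/2}.$$

Hence $F\in\mathcal B$, and (16) gives $\|k_n-k\|\le Ch^{1/2}$. As $k\in\mathcal B$, it follows that $k_n$ and $k_n'$ are uniformly bounded and that $k_n\to k$ uniformly.

By A2(a), $\int_{|y|>16}|y|^{3/2}|k_n'(y)|dy\le C$. This gives $\int|k_n'|\le C$ and $|k_n(x)|\le C|x|^{-3/2}$ for $|x|>16$. The last bound passes to the limit $k$. □

DERIVATION OF LEMMA 2:

Let $\bar\Phi$ be the standard normal tail, and put

$$q(L,u)=P\{\sup_{[0,L]}|\zeta|>u\},\qquad \nu(u)=\omega e^{-u^2/2}/\pi.$$

*(a) Rice's bound.* For $u>0$,

$$q(L,u)\le2\bar\Phi(u)+L\nu(u). \tag{17}$$

Indeed, let $\chi$ be smooth and nondecreasing, rising from 0 to 1 on $[u-\varepsilon,u]$. Then

$$I\{\sup_{[0,L]}\zeta>u\}\le\chi(\zeta(0))+\int_0^L\chi'(\zeta(v))\,\zeta'(v)^+dv.$$

Take expectations, using that $\zeta(v)$ is independent of $\zeta'(v)\sim N(0,\omega^2)$. Then let $\varepsilon\to0$ and add the same bound for $-\zeta$.

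*(b) The bound is sharp on short intervals.* If $u\to\infty$, $L\ge1$ and $\log L=o(u^2)$, then

$$q(L,u)\sim L\nu(u). \tag{18}$$

The upper bound follows from (17). For the lower bound we use sojourn times, as in Berman (1971), through the harmonic mean formula of Aldous (1989).

Let $\sigma_0$ and $\sigma$ be the times that $|\zeta|$ spends above $u$ in $[0,L]$ and in $[-L,L]$. Since $[0,L]\subset[v-L,v+L]$ for $v\in[0,L]$, stationarity and symmetry give

$$q(L,u)=E\int_0^L\frac{I\{|\zeta(v)|>u\}}{\sigma_0}\,dv\ge2L\bar\Phi(u)\,E\big(\sigma^{-1}\mid\zeta(0)>u\big), \tag{19}$$

where $0/0=0$. Given $\zeta(0)>u$, the process has the law of

$$\zeta_u=(u+\mathcal E_u/u)\varrho+\widetilde\zeta,\qquad\text{where }\widetilde\zeta=\zeta-\zeta(0)\varrho.$$

Here $\mathcal E_u$ is independent of $\widetilde\zeta$, and $P\{\mathcal E_u>x\}=\bar\Phi(u+x/u)/\bar\Phi(u)\to e^{-x}$ for $x\ge0$. By the quantile construction, we may assume that $\mathcal E_u$ converges almost surely to a standard exponential variable $\mathcal E$. Also $\widetilde\zeta(0)=0$ and $\widetilde\zeta'(0)=\omega\mathcal N$ with $\mathcal N$ standard normal. Thus, uniformly for bounded $x$,

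$$u\big(\zeta_u(x/u)-u\big)\to\mathcal E+\omega\mathcal Nx-\omega^2x^2/2. \tag{20}$$

We check that only bounded $x$ matter. We have $|\varrho(v)|<1$ for $v\ne0$, since otherwise $|\varrho|=1$ at all multiples of $v$. Hence $1-|\varrho(v)|\ge c\min(v^2,1)$ for some $c>0$, and

$$|\zeta_u(v)|-u\le-cu\min(v^2,1)+\mathcal E_u/u+|\widetilde\zeta(v)|.$$

For $v=x/u\in[-1,1]$, the right side is at most $u^{-1}(-cx^2+\mathcal E_u+|x|\sup_{[-1,1]}|\widetilde\zeta'|)$. This is negative once $|x|$ exceeds a finite random constant. On $1\le|v|\le L$, the right side is negative throughout with probability tending to one, because $\sup_{[-L,L]}|\widetilde\zeta|\le2\sup_{[-L,L]}|\zeta|=o_p(u)$ by (17).

Therefore $u\sigma$, computed for $\zeta_u$, converges in probability to the distance between the roots of the parabola in (20). That distance is $2\omega^{-1}\sqrt{\mathcal N^2+2\mathcal E}$. The variable $\mathcal N^2+2\mathcal E$ is chi-square with three degrees of freedom, so $E(\mathcal N^2+2\mathcal E)^{-1/2}=\sqrt{2/\pi}$. By Fatou's lemma, the right side of (19) is at least

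$$(1+o(1))\cdot2L\cdot\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\cdot\frac{u\omega}2\sqrt{\frac2\pi}=(1+o(1))L\nu(u).$$

This proves (18).

*(c) Independent blocks.* Let $u=\sqrt{2\log T}+\{z+\log(\omega/2\pi)\}/\sqrt{2\log T}$. Then $T\nu(u)\to2e^{-z}$, and this remains true if $u$ is changed by $O(1/\log T)$.

Put $R=\log^3T$. Place in $[0,T]$ a total of $J=\lfloor T/(R^2+R)\rfloor$ blocks of length $R^2$, each followed by a gap of length $R$. By (17), the probability that $|\zeta|$ exceeds $u$ in the rest of $[0,T]$ is at most $2J\bar\Phi(u)+o(T)\nu(u)\to0$.

Let $\zeta^*$ consist of an independent copy of $\zeta$ on each block. On the blocks, the covariances of $\zeta$ and $\zeta^*$ differ by $O(R^{-3/2})$. The derivatives of both processes are $O_p(T)$ there, by the bound used in Step 2, summed over the blocks. A grid of spacing $T^{-2}$ therefore changes their suprema by $O_p(1/T)$.

Apply Lemma 1 with $n=\lceil T\rceil$ and $\kappa=\log^2T$ to the grid values of $\pm\kappa n^{-1/2}\zeta$ and $\pm\kappa n^{-1/2}\zeta^*$. Here $N\asymp T^3$, $n\Delta=O(\kappa^2R^{-3/2})\to0$ and $n\tau=O(\kappa^3T^{-1/2})\to0$. Hence, up to $o(1)$, $P\{\sup_{[0,T]}|\zeta|\le u\}$ lies between the two numbers

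$$\{1-q(R^2,u\pm C/\log T)\}^J.$$

By (18) and $JR^2\sim T$, both tend to $\exp(-2e^{-z})$. □
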